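# How Many Teammates Must a Robot Hear? The Optimal Cost of Decentralization in Online Submodular Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much utility $N$ agents must give up in online submodular coordination when each can account for only $k$ teammates per time step. The question arises in multi-robot target tracking, where current guarantees charge a penalty for the unheard teammates at every step. For $r$th-order submodular objectives, $k\le N/4-1$, and a horizon $T$ at least polynomial in $N$, we prove that the best possible approximation ratio is

$$1-\exp\Big(-\Theta\Big(\frac kN\min\{r,\;k,\;\ln T\}\Big)\Big).$$

Thus, 2nd-order submodularity improves on the ratio $k/N$ by at most a constant factor. For coverage objectives, which include target tracking, order $\sqrt N$ neighbors are necessary and, given enough time, sufficient for a constant ratio. We also provide the Extrapolating Distributed Online Greedy (X-DOG) algorithm, in which agents decide simultaneously and exchange only their actions. X-DOG is within a constant factor of the best ratio, and as the exponent grows it approaches the centralized polynomial-time optimum $1-\kappa/e$ for curvature $\kappa$. The impossibility results hold even if the agents share all their observations and have unlimited computation.

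## I. Introduction

Robots that track targets or monitor an area together must avoid duplicating each other's work. At each step $t$, this is a problem of the form

$$\max_{a_{i,t}\in\mathcal V_i,\ i\in\mathcal N} f_t(\{a_{i,t}\}_{i\in\mathcal N}),\tag{1}$$

where $\mathcal N$ is a team of $N$ robots, $\mathcal V_i$ contains robot $i$'s actions, and the submodular utility $f_t$ is revealed after the robots act. In polynomial time, a central planner who knows $f_t$ can guarantee essentially a fraction $1-\kappa/e$ of the optimum, and no more [2], [3].

In a large team, however, a robot can evaluate its actions against those of only a few teammates. The O-DOG algorithm of Sharma, Navsalkar, Xu, and Tzoumas [1], which builds on DOG [4], works under this restriction. It guarantees $1/(1+\kappa)$ when everyone hears everyone and $1-\kappa$ when no one communicates. In between, its analysis assumes 2nd-order submodularity and subtracts a cost of decentralization that does not decay with time. That cost can exceed the whole optimum.

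Three resources might reduce the cost. The first is the neighborhood size $k$. The second is the structure of the objective, measured by its order of submodularity $r$. The third is the horizon $T$, since neighborhoods that vary show a robot different parts of its team. We ask what the best algorithm, over the best time-varying network, can achieve with them.

Earlier work answers parts of this question. Greedy methods with limited information are analyzed in [5], [6], and under 2nd-order submodularity in [7], [8]. In [9], the agents also learn whom to listen to. MA-SPL [10] attains $1-\kappa/e$, but evaluates marginal gains against actions sampled for the entire team, so it has $k=N-1$ in our terms. Closest to our question, Downie, Gharesifard, and Smith [11] show that evaluations on $k$-element sets cannot guarantee more than $k/N$ for general submodular functions under a cardinality constraint $N$. Their positive results depend on additional curvature parameters. For *estimating* one coverage value, the scale $k^2/N$ is classical from approximate inclusion–exclusion [12], [13]. Related logarithmic limits on extrapolation appear in the unseen-species and population recovery problems [14], [15].

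We characterize the trade-off through the single quantity

$$x\triangleq\frac kN\min\{r,k,\ln T\}.\tag{2}$$

First, we prove an approximate inclusion–exclusion formula for every finite order of submodularity, with bounded coefficients (Theorem 1). Second, we use it in X-DOG, whose ratio is $\Omega(\min\{1,x\})$ and approaches $1-\kappa/e$ exponentially fast in $x$ (Theorem 2). For coverage objectives over links that drop messages independently, a variant attains $1-\kappa/e$ at any positive delivery rate (Theorem 3). Third, we prove that the best possible ratio is $1-e^{-\Theta(x)}$ (Theorem 4). Hence, a constant ratio requires and is achieved by neighborhoods of size

$$k=\Theta\big(\max\{N/r,\ \sqrt N,\ N/\ln T\}\big).$$

In contrast, O-DOG remains at $O(k/N)$ even on coverage objectives (Proposition 1).

Several tools are borrowed. The ideal score in (4) is the non-oblivious gradient of [16], [17], and we treat curvature by splitting off a modular term as in [2], [10]. Poisson smoothing with Laguerre polynomials comes from [14]. Coverage functions that agree on small sets underlie the lower bounds of [12], [18].

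## II. Distributed Online Submodular Coordination with Bounded Neighborhoods

Our notation is as follows:

- $\mathcal V$ is the disjoint union of the $\mathcal V_i$. A *joint action* is a set $A=\{a_i\}_{i\in\mathcal N}$ with $a_i\in\mathcal V_i$, and $A_S\triangleq\{a_j\}_{j\in S}$.
- $\partial_af(B)=f(a\mid B)\triangleq f(B\cup\{a\})-f(B)$.
- $Du(m)\triangleq u(m)-u(m+1)$ for a sequence $u$. We call $u$ *$d$-monotone* if $D^ju\ge0$, wherever defined, for $0\le j\le d$.

**Definition 1 ($r$th-order Submodularity).** For $r\in\{1,2,\dots,\infty\}$, a function $f:2^{\mathcal V}\to\mathbb R$ with $f(\emptyset)=0$ is *$r$th-order submodular* if

$$(-1)^j\,\partial_{b_1}\cdots\partial_{b_j}\partial_af(B)\ge0$$

for all $0\le j\le r$, all $B\subseteq\mathcal V$, and all distinct $a,b_1,\dots,b_j\notin B$.

Order 1 means non-decreasing and submodular, and order 2 is the assumption of [1], [7], [8]. Order $\infty$ characterizes the *coverage functions* $f(B)=\sum_e\omega_e\mathbf 1(B\cap C_e\ne\emptyset)$, where $C_e$ is the set of actions that cover target $e$ and $\omega_e\ge0$ [19].

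The tracking objective simulated in [1] is a coverage function. Indeed, each target contributes

$$M-\Big(\frac1M+\sum_{a\in B}\omega_a\Big)^{-1}=\int_0^\infty e^{-s/M}\Big(1-\prod_{a\in B}e^{-s\omega_a}\Big)ds,$$

where $M$ is a distance cap and $\omega_a\ge0$ is a truncated inverse distance. The integrand has order $\infty$.

**Definition 2 (Curvature).** $f$ has curvature at most $\kappa\in[0,1]$ if $f(a\mid B)\ge(1-\kappa)f(a)$ whenever $a\notin B$. The choice $\kappa=1$ is always valid.

**Environment.** At step $t$, the environment selects an $r$th-order submodular $f_t$ with $f_t(a)\le1$ for all $a$. It also selects a comparator joint action $O_t$, such as a maximizer of $f_t$. Both may depend on all earlier steps.

**Neighborhoods.** Without knowing $f_t$, each agent selects an action and a set $\mathcal N_{i,t}$ of at most $k$ teammates. We call $\mathcal N_{i,t}\cup\{i\}$ its *view*. As in [1], teammates heard through relays count as neighbors. Thus, $k$ limits how many teammates an agent evaluates jointly, however their actions reach it.

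**Feedback.** Let $A_t$ be the executed joint action. We consider two classes of algorithms:

- In a *local* algorithm, agent $i$ receives its neighbors' actions and can evaluate $f_t(a\mid (A_t)_S)$ for $a\in\mathcal V_i$ and $S\subseteq\mathcal N_{i,t}$.
- In a *pooled* algorithm, agent $i$ observes $f_t(A_S)$ for every joint action $A$ and every subset $S$ of its view. All observations go to a planner with unlimited computation, who selects all actions and neighborhoods.

Every local algorithm is also a pooled algorithm.

**Problem 1 (Coordination with Bounded Neighborhoods).** Select actions and neighborhoods online to maximize $\sum_{t=1}^Tf_t(A_t)$.

## III. Extrapolating Distributed Online Greedy Algorithm (X-DOG)

X-DOG rests on an estimation problem that each agent faces. We describe that problem first and then the algorithm.

### A. The Problem of Extrapolating Marginal Gains

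Fix $f$, a joint action $A$, and $a\in\mathcal V_i$. For $0\le m\le N-1$, let $u_a(m)\triangleq\mathbb E f(a\mid A_S)$, where $S$ is a uniformly random set of $m$ teammates of $i$. Then $D^ju_a$ is an average of the expressions in Definition 1, so $u_a$ is $r$-monotone.

For any sequence $u$ on $\{0,\dots,N-1\}$ and $y\in(0,1]$, define

$$\phi_u(z)\triangleq\mathbb E\,u(\mathrm{Bin}(N-1,z)),\qquad\Phi_u(z)\triangleq\int_0^z\phi_u,\tag{3}$$

$$R_y(u)\triangleq\int_0^ye^{z-y}\phi_u(z)\,dz.\tag{4}$$

Here, $\phi_{u_a}(z)$ is the marginal gain of $a$ when each teammate is present independently with probability $z$. Agents that learn from the scores $R_y(u_a)$ achieve the ratio $1-\kappa e^{-y}$ (Lemma 3). But these scores involve about $yN$ teammates, and only $u_a(0),\dots,u_a(k)$ can be sampled.

**Problem 2 (Extrapolation).** Find $w=(w_0,\dots,w_k)$ with small $\|w\|_1$ such that $\sum_mw_mu(m)$ approximates $R_y(u)$ multiplicatively for every $d$-monotone $u$.

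Theorem 1 solves Problem 2 with explicit weights that depend only on $(N,k,d,y)$. Their relative error is

$$\varepsilon\triangleq6\exp\Big(-\frac{kd}{5000\,Ny}\Big)+e^{-k}.\tag{5}$$

### B. X-DOG Algorithm

Each agent runs a learner for tracking the best expert. We need the following guarantee, which is [1, Theorem 1] with zero predictions (see also [20]). For any rewards $r_t\in[0,1]^{|\mathcal V_i|}$ and any sequence $o_t$ with at most $P$ switches, the learner's distributions $p_t$ satisfy, on every realization,

$$\sum_tr_t(o_t)-\sum_t\langle p_t,r_t\rangle\le\tilde O\big(\sqrt{(1+P)T}\big).\tag{6}$$

The notation $\tilde O$ hides logarithms of $T$ and of the number of actions.

**Algorithm 1: X-DOG for agent $i$.**

*Input:* an integer $1\le d\le\min\{r,k\}$, $y\in(0,1]$, a curvature bound $\kappa$, and the weights $w$. At each step $t$:

1. **Draw** $a_{i,t}$ from the learner and **execute** it.
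2. **Draw** $m$ with probability $|w_m|/\|w\|_1$, and a uniformly random set $\mathcal N_{i,t}$ of $m$ teammates.
3. **Receive** the set $B$ of their executed actions.
4. **Compute**, for each $a\in\mathcal V_i$,
$$s_{i,t}(a)=(1-\kappa)f_t(a)+\frac{\operatorname{sgn}(w_m)\|w\|_1}{1+\varepsilon}\big[f_t(a\mid B)-(1-\kappa)f_t(a)\big].$$
5. **Input** the rewards $(1+33^{-d}s_{i,t})/2$ to the learner.

**Intuition Behind Algorithm 1.** A marginal gain against a few teammates overstates an action's value to the team. The rate at which this gain falls as the neighborhood grows indicates how much overlap lies outside the neighborhood. Signed weights measure that rate.

For $\kappa=1$, the score is O-DOG's reward multiplied by a signed factor that depends on the neighborhood size. A step uses one simultaneous exchange, at most $Nk$ messages, and $O(|\mathcal V_i|)$ evaluations per agent.

## IV. Performance Guarantees of X-DOG

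We first bound one agent's extrapolation error and then the team's regret. The proofs are in Appendices A and B.

**Definition 3 (Tracking Regret [1]).** Let

$$\mathrm{TReg}^{(\alpha)}_T\triangleq\alpha\sum_tf_t(O_t)-\sum_tf_t(A_t),$$

and let $\Delta(T)$ count the pairs $(i,t)$ for which agent $i$'s action differs between $O_t$ and $O_{t+1}$.

**Theorem 1 (Agent-Level Extrapolation Performance).** *Let $1\le d\le k\le N-1$ and $y\in(0,1]$. There is an explicit $w\in\mathbb R^{k+1}$ with $\|w\|_1\le33^d$ such that every $d$-monotone $u$ on $\{0,\dots,N-1\}$ satisfies*

$$\Big|\sum_{m=0}^kw_mu(m)-R_y(u)\Big|\le\varepsilon R_y(u).$$

*The same statement holds, with other weights, for $\Phi_u(y)$ in place of $R_y(u)$.*

Thus, $d$ orders of submodularity let $k$ neighbors stand in for order $kd$ teammates. The price is a factor $33^d$ in sampling noise.

**Theorem 2 (Network-Level Approximation Performance).** *Suppose each $f_t$ has curvature at most $\kappa$, and $\varepsilon<1$. Then X-DOG guarantees*

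$$\mathbb E\,\mathrm{TReg}^{(\alpha)}_T\le33^d\,\tilde O\Big(\sqrt{NT\,(N+\mathbb E\Delta(T))}\Big),\qquad\alpha=1-\kappa+\kappa\,\frac{1-\varepsilon}{1+\varepsilon}\,(1-e^{-y}).$$

With $y=1$, the ratio is at least $1-\kappa/e-2\kappa\varepsilon$. Unlike [1, Theorem 2], the bound has no term for the overlap with unheard teammates. For coverage objectives, $d=k=O(\sqrt{N\ln(1/\delta)})$ gives the ratio $1-\kappa/e-\delta$. The horizon must then be exponential in $\sqrt N$, and Theorem 4 shows that this is unavoidable.

When a constant fraction of the messages arrives, the cost of decentralization vanishes at a polynomial rate.

**Theorem 3 (Performance over Lossy Links).** *Let each $f_t$ be a coverage function with curvature at most $\kappa$. Instead of choosing $\mathcal N_{i,t}$, suppose each agent hears each teammate independently at each step, with a known probability $p\in(0,1)$. Given a bound $\mathbb E\Delta(T)\le\bar\Delta\le N(T-1)$, a local algorithm guarantees*

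$$\mathbb E\,\mathrm{TReg}^{(1-\kappa/e)}_T\le\tilde O\bigg(NT\Big(\frac{N+\bar\Delta}{NT}\Big)^{\gamma/2}\bigg),\qquad\gamma=\min\Big\{1,\frac p{1-p}\Big\}.$$

For $p\ge1/2$, this is the prediction-free rate of [1] for a fully centralized network, with a better ratio. The exponent is that of lossy population recovery [15]. The scores take polynomial time to compute when the targets are listed explicitly, and $O(2^{|\mathcal N_{i,t}|})$ evaluations each otherwise.

## V. The Optimal Cost of Decentralization

We now show that the dependence on $k$, $r$, and $T$ is the right one. The limits hold already for an oblivious environment and a fixed comparator. The proofs are in Appendix C.

**Definition 4 (Optimal Ratio).** An algorithm *guarantees* $\rho$ if $\mathbb E\sum_tf_t(A_t)\ge\rho\sum_tf_t(O)$ for all action sets of size at most $N$, all fixed sequences $f_1,\dots,f_T$ allowed in Section II, and all joint actions $O$ with $f_t(O)\ge1$ for every $t$. Let $\rho^\star$ be the supremum of the ratios that pooled algorithms guarantee.

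The condition $f_t(O)\ge1$ excludes instances whose whole value arrives before anything can be learned.

**Theorem 4 (Optimal Cost of Decentralization).** *There are absolute constants $c,C>0$ such that, for all $r$, $1\le k\le N/4-1$, and $T\ge N^C$, with $x$ as in (2):*

1. *$1-e^{-cx}\le\rho^\star\le1-e^{-Cx}$.*
2. *X-DOG, with suitable $d$ and $y$, guarantees $\max\{c\min\{1,x\},\ 1-1/e-Ce^{-cx}\}$.*
3. *For objectives of curvature at most $\kappa$, no pooled algorithm guarantees more than $1-\kappa+C\kappa\sqrt x$.*

For large $x$, the algorithm attaining item 1 uses pooling and exponential computation. Exceeding $1-1/e$ is NP-hard even for known coverage functions [3]. For $x\to0$, item 3 shows that no network design improves on the no-communication ratio $1-\kappa$.

The limit $\frac kN\min\{r,k\}$ comes from an objective that never changes. It holds even if all values on sets of at most $k+1$ actions are known in advance, so forecasts of those values cannot remove it. The limit $\frac kN\ln T$ relies on the neighborhoods being selected before $f_t$ is revealed.

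Finally, random or learned neighborhoods do not suffice without a change of scores.

**Proposition 1 (Raw Marginal Gains).** *Let $k\le N/4$. Suppose each agent runs a no-regret learner on its marginal gains given its neighbors' actions, as in DOG and O-DOG. For any rule that selects neighborhoods as in Section II, there are coverage instances on which the team's ratio is at most $16k/N+o(1)$ as $T\to\infty$.*

## VI. Conclusion

We showed that the fraction of utility lost to bounded neighborhoods is $\exp(-\Theta(\frac kN\min\{r,k,\ln T\}))$. X-DOG attains the optimal ratio up to a constant factor with O-DOG's message budget, and approaches the centralized polynomial-time optimum above the threshold.

**Future work.** The constants in (5) are large and unoptimized, and we have not evaluated X-DOG numerically. For $\kappa<1$ and small $x$, our bounds locate the gain over $1-\kappa$ only between order $\kappa x$ and order $\kappa\sqrt x$.

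## Appendix A. Proof of Theorem 1

For $\lambda\ge0$, let $J\sim\mathrm{Poisson}(\lambda)$ and $Q_j\triangleq\Pr(J\ge j)$. Then $Q_0=1$ and $Q_j\le\mathbb E\binom Jj=\lambda^j/j!$. Let $\mathcal S$ be the linear functional on polynomials in $X$ with $\mathcal S[X^j]=Q_j$.

We use the classical bound [21] on the Laguerre polynomials $L_\ell(t)=\sum_j\binom\ell j(-t)^j/j!$:

$$|L_\ell(t)|\le e^{t/2}\qquad(t\ge0).$$

**Lemma 1.** *(a) For $\ell\ge1$, $|\mathcal S[(1-X)^\ell]|\le e^{-\lambda/2}$. (b) For $\ell\ge0$ and $\eta\ge0$,*

$$|\mathcal S[(1-\eta X)^\ell]|\le e^{(\eta/2-1)\lambda}+\int_0^\lambda e^{(\eta/2-1)t}dt\le e^{\eta\lambda/2}.$$

*Proof.* For (a),

$$\mathcal S[(1-X)^\ell]=\mathbb E\sum_{j\le J}(-1)^j\binom\ell j=\mathbb E(-1)^J\binom{\ell-1}J=e^{-\lambda}L_{\ell-1}(\lambda).$$

For (b), the identity $Q_j=e^{-\lambda}\lambda^j/j!+\int_0^\lambda e^{-t}t^j/j!\,dt$ gives

$$\mathcal S[(1-\eta X)^\ell]=e^{-\lambda}L_\ell(\eta\lambda)+\int_0^\lambda e^{-t}L_\ell(\eta t)\,dt.$$

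Apply the Laguerre bound to both expressions. The last inequality in (b) uses $e^{-\lambda}+\int_0^\lambda e^{-t}dt=1$. ∎

Fix a $d$-monotone $u$, and write $\phi=\phi_u$ and $\Phi=\Phi_u$. Differentiating (3) gives, for $j\le d$ and $z\in[0,1]$,

$$(-1)^j\phi^{(j)}(z)=(N-1)\cdots(N-j)\;\mathbb E\,D^ju(\mathrm{Bin}(N-1-j,z))\ge0.\tag{7}$$

For a polynomial $P$, define the smoothed Taylor expansion

$$\mathcal E_{z,v}P\triangleq\sum_{j=0}^dQ_j\,P^{(j)}(z)\frac{(v-z)^j}{j!}.$$

If $\deg P\le d$, then $\mathcal E_{z,v}P=\mathcal S[P(z+(v-z)X)]$.

**Lemma 2.** *If $0<z\le v\le1$ and $\lambda\le dz/(5v)$, then $|\mathcal E_{z,v}\Phi-\Phi(v)|\le e^{-\lambda/2}\Phi(v)$.*

*Proof.* Let $H(s)=\Phi(v)-\Phi(s)$. Since $Q_0=1$, we must bound $|\mathcal E_{z,v}H|$. By (7), $(-1)^jH^{(j)}\ge0$ for $1\le j\le d+1$. Taylor's formula at $v$ therefore gives, for $s\in[0,v]$,

$$H(s)=\sum_{\ell=1}^d\alpha_\ell(1-s/v)^\ell+\int_s^v\alpha(L)(1-s/L)^d\,dL,$$

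where $\alpha_\ell=(-v)^\ell H^{(\ell)}(v)/\ell!\ge0$ and $\alpha(L)=(-1)^{d+1}H^{(d+1)}(L)L^d/d!\ge0$. Setting $s=0$ shows that these weights total $\Phi(v)$.

The integral can be differentiated $d$ times in $s$ without boundary terms. It thus suffices to prove $|\mathcal E_{z,v}P|\le e^{-\lambda/2}$ for the following two kinds of polynomials.

For $P(s)=(1-s/v)^\ell$ with $1\le\ell\le d$, we have $P(z+(v-z)X)=(1-z/v)^\ell(1-X)^\ell$, and Lemma 1(a) applies.

For $P(s)=(1-s/L)^d$ with $z\le L\le v$, put $a=z/L$, $\eta=(v-z)/L$, and $\zeta=1-3a/4\ge1/4$. Then

$$P(z+(v-z)X)=\big(\zeta(1-\eta X/\zeta)-a/4\big)^d.$$

Expand this binomially and apply Lemma 1(b) to each term:

$$|\mathcal E_{z,v}P|\le(1-a/2)^de^{\eta\lambda/(2\zeta)}\le\exp\Big(\frac{-dz/2+2\lambda v}L\Big)\le e^{-\lambda v/(2L)}\le e^{-\lambda/2}.\qquad∎$$

*Proof of Theorem 1.* Set $q=k/(500N)$ and $\lambda=dq/(5y)$.

*Removing the derivatives.* Consider the probability density

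$$\beta(z)=\frac{(2d+1)!}{d!^2\,q^{2d+1}}\big((z-q)(2q-z)\big)^d$$

on $[q,2q]$. For $2q\le v\le y$, define

$$\mu_v(z)=\sum_{j=0}^d\frac{(-1)^jQ_j}{j!}\,\frac{\mathrm d^j}{\mathrm dz^j}\big[\beta(z)(v-z)^j\big].$$

The density vanishes to order $d$ at both endpoints. Integration by parts thus gives $\int_q^{2q}\mu_v\Phi=\int_q^{2q}\beta(z)\,\mathcal E_{z,v}\Phi\,dz$. By Lemma 2,

$$\Big|\int_q^{2q}\mu_v\Phi-\Phi(v)\Big|\le e^{-\lambda/2}\Phi(v).\tag{8}$$

Let $z'$ lie on the complex circle of radius $q$ around $z\in[q,2q]$. Then $|v-z'|\le v$ and $|(z'-q)(2q-z')|\le z(3q-z)\le9q^2/4$. Since $\binom{2d}d\le4^d$, we get $|\beta(z')|\le(2d+1)9^d/q$. Cauchy's estimate now yields

$$\int_q^{2q}|\mu_v|\le(2d+1)9^d\sum_jQ_j(v/q)^j\le27^de^{\lambda v/q}\le(27e^{1/5})^d\le33^d.\tag{9}$$

*Removing neighborhoods larger than $k$.* With $B_z\sim\mathrm{Bin}(N-1,z)$, let

$$\phi_k(z)=\mathbb E[u(B_z)\mathbf 1(B_z\le k)],\qquad\Phi_k(z)=\int_0^z\phi_k.$$

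For $z\le2q$,

$$\Pr(B_z>k)\le\Big(\frac{eNz}{k+1}\Big)^{k+1}\le\Big(\frac e{250}\Big)^{k+1}\le\delta\triangleq(33e)^{-(k+1)}.$$

Because $u$ is nonnegative and non-increasing, $0\le\phi-\phi_k\le\delta\phi$ on $[0,2q]$. Hence $0\le\Phi-\Phi_k\le\delta\Phi$ there.

For $v\le y$, define

$$\hat\Phi(v)=\begin{cases}\Phi_k(v),&v<2q,\\ \int_q^{2q}\mu_v\Phi_k,&v\ge2q.\end{cases}$$

By (8), (9), and the monotonicity of $\Phi$,

$$|\hat\Phi(v)-\Phi(v)|\le(e^{-\lambda/2}+33^d\delta)\,\Phi(v)\le\frac\varepsilon6\Phi(v).\tag{10}$$

Moreover, $\Phi_k(z)$ is a combination of $u(0),\dots,u(k)$ whose coefficients are nonnegative and sum to at most $z$. So the coefficients of $\hat\Phi(v)$ have $\ell_1$ norm at most $2q\cdot33^d$. Taking $v=y$ proves the statement for $\Phi_u(y)$.

*The weights.* Integration by parts gives $R_y(u)=\Phi(y)-\int_0^ye^{v-y}\Phi(v)\,dv$. Define $w$ by

$$\sum_{m=0}^kw_mu(m)=\hat\Phi(y)-\int_0^ye^{v-y}\hat\Phi(v)\,dv.$$

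Then $\|w\|_1\le4q\cdot33^d\le33^d$. By (10), the error is at most $\varepsilon\Phi(y)/3$. This is at most $\varepsilon R_y(u)$, since $R_y(u)\ge\Phi(y)/e$. ∎

## Appendix B. Proofs of Theorems 2 and 3

For $f$ of curvature at most $\kappa$, write $f=g+h$ with $h(B)=(1-\kappa)\sum_{a\in B}f(a)$. The function $g$ is non-decreasing and has the same higher differences as $f$, so it has the same order of submodularity. Also, $0\le g(a\mid B)\le\kappa f(a)$.

Given a joint action $A$, let $u_a$ be the sequence of Section III-A for $g$, and write $R(a)=R_y(u_a)$.

**Lemma 3.** *For joint actions $A,O$ and $\xi\in[0,1]$,*

$$\sum_i\big[h(o_i)+\xi R(o_i)-h(a_i)-R(a_i)\big]\ge\big(1-\kappa+\kappa\xi(1-e^{-y})\big)f(O)-f(A).$$

*Proof.* Let $A^z$ retain each action of $A$ independently with probability $z$, and let $G(z)=\mathbb Eg(A^z)$. Then

$$\sum_i\phi_{u_{a_i}}(z)=G'(z),\qquad\sum_i\phi_{u_{o_i}}(z)\ge\sum_i\mathbb Eg(o_i\mid A^z)\ge g(O)-G(z).\tag{11}$$

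The inequalities follow from submodularity and monotonicity. Put $I=\int_0^ye^{z-y}G(z)\,dz\ge0$. Integrating (11) against $e^{z-y}$ gives

$$\sum_iR(a_i)=G(y)-I\le g(A)-I,\qquad\sum_iR(o_i)\ge(1-e^{-y})g(O)-I.$$

With $\xi'=\xi(1-e^{-y})$, the left side of the lemma is therefore at least

$$h(O)+\xi'g(O)-f(A)=\xi'f(O)+(1-\xi')h(O)-f(A).$$

Finally, $h(O)\ge(1-\kappa)f(O)$ by subadditivity. ∎

*Proof of Theorem 2.* We have $|s_{i,t}(a)|\le1-\kappa+\kappa33^d\le33^d$, so the learners' rewards lie in $[0,1]$. Given the past, $a_{i,t}$ is drawn independently of the vector $s_{i,t}$. Summing (6) over the agents, and using the Cauchy–Schwarz and Jensen inequalities, gives

$$\mathbb E\sum_{t,i}\big[s_{i,t}(o_{i,t})-s_{i,t}(a_{i,t})\big]\le33^d\,\tilde O\Big(\sqrt{NT(N+\mathbb E\Delta(T))}\Big).\tag{12}$$

Now condition on the past, $f_t$, $O_t$, and $A_t$, and average over the neighborhood. The mean of $s_{i,t}(a)$ is

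$$h(a)+\frac1{1+\varepsilon}\sum_mw_mu_a(m).$$

By Theorem 1, this lies between $h(a)+\xi R(a)$ and $h(a)+R(a)$, where $\xi=(1-\varepsilon)/(1+\varepsilon)$. By Lemma 3, the left side of (12) is at least $\mathbb E\,\mathrm{TReg}_T^{(\alpha)}$. ∎

*Proof of Theorem 3.* Take $y=1$. At each step, $g$ has order $\infty$, so $g(B)=\sum_e\omega_e\mathbf 1(B\cap C_e\neq\emptyset)$. Let $\ell_e$ count agent $i$'s teammates whose executed actions lie in $C_e$, and let $\ell'_e$ count those that $i$ hears. Use the score

$$s_{i,t}(a)=h(a)+\sum_{e:\,a\in C_e}\omega_e\int_0^1e^{z-1}\,\mathcal S\big[(1-zX/p)^{\ell_e'}\big]\,dz.$$

This score is local. Indeed, $\sum_{e:\,a\in C_e}\omega_e(-1)^j\binom{\ell'_e}j$ is the sum of $\partial_{b_1}\cdots\partial_{b_j}\partial_ag(\emptyset)$ over all $j$-element sets of heard actions.

Since $\ell'_e\sim\mathrm{Bin}(\ell_e,p)$, the mean of $(1-zX/p)^{\ell'_e}$ is

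$$(1-zX)^{\ell_e}=\sum_j\binom{\ell_e}jz^j(1-z)^{\ell_e-j}(1-X)^j.$$

By Lemma 1(a), applying $\mathcal S$ gives $(1-z)^{\ell_e}$ up to an error of $e^{-\lambda/2}$. Also, $\phi_{u_a}(z)=\sum_{e:\,a\in C_e}\omega_e(1-z)^{\ell_e}$, and the weights in this sum total $g(a)\le1$. Hence the mean score is within $e^{-\lambda/2}$ of $h(a)+R(a)$.

By Lemma 1(b),

$$|s_{i,t}(a)|\le M\triangleq(1+\lambda)\exp\big(\lambda\max\{0,\,1/(2p)-1\}\big).$$

Give the learners the rewards $(1+s_{i,t}/M)/2$, and put $\tau=NT/(N+\bar\Delta)\ge1$. The argument for (12), together with Lemma 3 for $\xi=1$, yields

$$\mathbb E\,\mathrm{TReg}_T^{(1-\kappa/e)}\le2NTe^{-\lambda/2}+M\,\tilde O(NT\tau^{-1/2}).$$

For $\lambda=\gamma\ln\tau$, both terms are $\tilde O(NT\tau^{-\gamma/2})$. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 1

The hard instances use a sequence that is constant up to $k$, decays afterward, and is a difference of two highly monotone sequences of controlled size.

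**Lemma 4.** *Let $k\ge1$, $d=\min\{r,k\}$, and $0<b\le d$. Let $G_0,\dots,G_d$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\sigma_j=(j^2+b^2)/(4kd)$. Put*

$$Z=k-d+\sum_{j=0}^dG_j,\qquad\psi(m)=\Pr(Z>m).$$

*Then $\psi(m)=1$ for $m\le k$. Moreover, there is a sequence $\Psi$, with $\Lambda\triangleq\Psi(0)$, such that:*

- *(a) $\Psi+\psi$ and $\Psi-\psi$ are $(r+1)$-monotone on $\{0,1,\dots\}$;*
- *(b) $1\le\Lambda\le\min\{e^{4b},e^{6b^2}\}$ and $\sum_m\Psi(m)\le4kd\Lambda/b^2$.*

*Proof.* The first claim holds because $Z\ge k+1$. Put $m_0=k-d$, and note that $\sigma_j\le1/2$.

The sum $\sum_jG_j$ is the absorption time of a Markov chain whose transient matrix is triangular, with distinct eigenvalues $1-\sigma_j$. Therefore

$$\psi(m)=\sum_j\nu_j(1-\sigma_j)^{m-m_0}\qquad(m\ge m_0)$$

for some numbers $\nu_j$. Since $\psi=1$ on $\{m_0,\dots,m_0+d\}$, we have $\sum_j\nu_jP(\sigma_j)=P(0)$ for every polynomial $P$ of degree at most $d$. Thus $\nu_j=\prod_{i\ne j}\sigma_i/(\sigma_i-\sigma_j)$. Define

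$$\Psi(m)=\sum_j|\nu_j|(1-\sigma_j)^{m-m_0}\qquad(m\ge0).$$

(a) For $m\ge m_0$, we have $|D^\ell\psi(m)|\le D^\ell\Psi(m)$ for all $\ell$, term by term. If $m<m_0$, then $d=r$. For $1\le\ell\le r+1$ we have $m+\ell\le k$, so $D^\ell\psi(m)=0\le D^\ell\Psi(m)$. For $\ell=0$, we have $\psi(m)=\psi(m_0)\le\Psi(m_0)\le\Psi(m)$.

(b) Part (a) gives $\Lambda\ge\psi(0)=1$. The product $\prod_{i\ne j}|i^2-j^2|$ equals $d!^2$ for $j=0$, and $(d-j)!(d+j)!/2$ for $j\ge1$. Furthermore,

$$\frac{d!^2}{(d-j)!(d+j)!}=\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le e^{-j^2/(2d)},\qquad\prod_{i=1}^d\Big(1+\frac{b^2}{i^2}\Big)\le\frac{\sinh\pi b}{\pi b}.$$

Consequently,

$$|\nu_j|\le\big(1+\mathbf 1(j\ge1)\big)\frac{b^2}{j^2+b^2}\cdot\frac{\sinh\pi b}{\pi b}\,e^{-j^2/(2d)}.$$

We also have $(1-\sigma_j)^{-m_0}\le e^{2k\sigma_j}=e^{(j^2+b^2)/(2d)}$. Using $\sum_{j\in\mathbb Z}b^2/(j^2+b^2)=\pi b\coth\pi b$, we obtain

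$$\Lambda\le e^{b^2/(2d)}\cosh\pi b\le\min\{e^{4b},e^{6b^2}\}.$$

Finally, $\Psi(m)\le\Lambda(1-\sigma_0)^m$, which gives the bound on the sum. ∎

### Impossibility in Theorem 4

We build two families $\{f^\theta\}$ on $n\le N$ agents and then embed them in the team. Take parameters $k'\ge1$ and $r'$ with $k'+1\le n/2$. Apply Lemma 4 to $(k',r')$, and write

$$d=\min\{r',k'\},\qquad x'=k'd/n\ge1/N.$$

Actions carry labels, and $O^\theta$ is the joint action in which everyone plays label $\theta$.

*Family I.* Each agent has one action for each label in $\{1,\dots,N\}$. For a set $U$ of labels, let $m_U(B)$ count the actions in $B$ with labels in $U$. Let $\chi_\theta(U)=1$ if $\theta\in U$, and $-1$ otherwise. With $U$ a uniformly random subset of the labels, define

$$f^\theta(B)=m_{\{\theta\}}(B)+2\,\mathbb E_U\sum_{m<m_U(B)}\big(\Psi(m)-\chi_\theta(U)\psi(m)\big).$$

By Lemma 4(a), $f^\theta$ has order $r'$.

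If $|B|\le k'+1$, then $\sum_{m<m_U(B)}\psi(m)=m_U(B)$. Since $2\mathbb E[\chi_\theta(U)m_U(B)]=m_{\{\theta\}}(B)$, the terms involving $\theta$ cancel. Hence $f^\theta(B)$ does not depend on $\theta$, and every singleton has value $\Lambda$. For arbitrary $B$, Lemma 4 gives

$$m_{\{\theta\}}(B)\le f^\theta(B)\le m_{\{\theta\}}(B)+16\,nx'\Lambda/b^2.\tag{13}$$

*Family II.* There are two labels, and the first agent's actions are $e_1,e_2$. Let $m(B)$ count the other agents' actions in $B$. With $H_1=\Psi+1$ and $H_0=\Psi+\psi$, define

$$f^\theta(B)=2(\Lambda+1)-H_1(m(B))\,\mathbf 1(e_\theta\notin B)-H_0(m(B))\,\mathbf 1(e_{3-\theta}\notin B).$$

Both $H_0$ and $H_1$ are $(r'+1)$-monotone, so $f^\theta$ has order $r'$.

Again, $f^\theta(B)$ does not depend on $\theta$ when $|B|\le k'+1$. This is immediate if $B$ contains neither $e_1$ nor $e_2$. Otherwise $m(B)\le k'$, where $H_0=H_1$.

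The joint action $O^\theta$ is optimal and has value at most $4\Lambda$. Any joint action containing $e_{3-\theta}$ loses $1-\psi(n-1)=\Pr(Z<n)$. For this family, choose $b=\min\{d,\max\{1,44x'\}\}\ge1$. We claim that

$$\Pr(Z<n)\ge9^{-(b+1)}.\tag{14}$$

- If $b\ge44x'$, then $\mathbb E(Z-k')\le4k'd\,(b^{-2}+\pi/(2b))\le11k'd/b\le n/4$. Since $n-k'\ge n/2$, Markov's inequality gives $\Pr(Z<n)\ge1/2$.
- Otherwise $b=d$, so $\sigma_j\ge d/(4k')$. Each $G_j$ is at most $\lceil(k'+1)/(d+1)\rceil$ with probability at least $1-e^{-1/8}\ge1/9$. If all $d+1$ of these events occur, then $Z\le2k'+1<n$.

*Normalization.* In both families, $f^\theta(O^\theta)$ does not depend on $\theta$, and all actions of a given agent have the same singleton value. Dividing by the largest singleton value therefore meets the conditions of Definition 4. This changes no ratio, so we leave it implicit.

*Embedding.* Draw $\theta$ uniformly, once for all steps.

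If $\min\{r,k\}\le9\ln T$, take $(n,k',r')=(N,k,r)$ and $f_t=f^\theta$ for all $t$. Then $x'\le9x$, and no observation depends on $\theta$.

Otherwise, $x=(k/N)\ln T$. Put

$$\bar p=\frac{k+1}N\le\frac14,\qquad n=\Big\lceil\frac{9\ln T}{\bar p}\Big\rceil\le N,\qquad k'+1=\lfloor2\bar pn\rfloor\le\frac n2,\qquad r'=\infty.$$

Then $x'\le4\bar p^2n\le80x$. At each step, draw a fresh uniformly random ordered group of $n$ agents. Let $f_t$ be $f^\theta$ on this group, ignoring all other agents' actions.

Couple the runs for different $\theta$ by using the same groups and the same randomness for the algorithm. In the run with $\theta=1$, the views at step $t$ are independent of that step's group. By the Chernoff bound for sampling without replacement, a view contains more than $2\bar pn$ group members with probability at most $e^{-\bar pn/3}\le T^{-3}$. So, with probability at least $1-NT^{-2}\ge1-1/N$, every view contains at most $k'+1$ group members. On this event, induction on $t$ shows that the runs for all $\theta$ have the same views, observations, and actions.

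In both cases, then, $x'\le80x$, and the algorithm's actions are the same for all $\theta$ with probability at least $1-1/N$. Since the comparator's total value is not random, it suffices to bound the expected utility over this random instance.

*The upper bound in item 1.* In Family I, the expected number of the $n$ agents that play $\theta$ at any step is at most $2n/N\le2nx'$. By (13),

$$f_t(O^\theta)\ge n,\qquad\mathbb Ef_t(A_t)\le n\delta,\qquad\delta\triangleq2x'+16x'\Lambda/b^2.\tag{15}$$

Taking $b=1$ gives $\rho^\star\le C_1x$ for an absolute constant $C_1$.

In Family II, the first agent of the group errs with probability at least $(1-1/N)/2\ge1/4$ at every step. By (14) and $b\le1+44x'$,

$$1-\rho^\star\ge\frac{9^{-(b+1)}}{16e^{4b}}\ge e^{-C_2(1+x)}$$

for an absolute constant $C_2$.

If $C_1x\le1/2$, the first bound gives $1-\rho^\star\ge e^{-2C_1x}$. Otherwise, the second gives $1-\rho^\star\ge e^{-C_2(2C_1+1)x}$.

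*Item 3.* We may assume that $x'$ is below a small absolute constant, since the claim is otherwise trivial for large $C$. Use Family I with $b=x'^{1/4}$, and replace $f^\theta(B)$ by $(1-\kappa)\Lambda|B|+\kappa f^\theta(B)$. This function has curvature at most $\kappa$ and reveals no more about $\theta$. Now $\Lambda=1+O(\sqrt{x'})$ and $\delta=O(\sqrt{x'})\le1$. By (15), the ratio is at most

$$\frac{(1-\kappa)\Lambda+\kappa\delta}{(1-\kappa)\Lambda+\kappa}\le1-\frac{\kappa(1-\delta)}\Lambda\le1-\kappa+O(\kappa\sqrt x).\qquad∎$$

### Achievability in Theorem 4

Take $\kappa=1$ and $d=\min\{r,k,\lfloor(\ln T)/16\rfloor\}$. For large $C$, we have $d\ge1$, $kd/N\ge x/32$, and $33^d\le T^{1/4}$.

*Item 2.* Apply Theorem 2 with $O_t=O$. The regret is at most $\tilde O(NT^{3/4})\le T^{7/8}$, while $\sum_tf_t(O)\ge T$. So X-DOG guarantees $\alpha-T^{-1/8}$.

For $y=\min\{1,kd/(20000N)\}$, we have $\varepsilon\le6e^{-4}+e^{-1}<1/2$, and hence $\alpha\ge y/6$. Since $y\ge1/(20000N)$, a large $C$ ensures $T^{-1/8}\le y/12$. This gives the guarantee $\Omega(\min\{1,x\})$.

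For $y=1$, we have $\varepsilon+T^{-1/8}=O(e^{-c'x})$ for an absolute $c'>0$, because $k\ge x$ and $\ln T\ge x$. This gives the guarantee $1-1/e-O(e^{-c'x})$, which is vacuous if $\varepsilon\ge1$.

*The lower bound in item 1.* Let $w$ be the weights of Theorem 1 for $\Phi_u(1)$. Each agent draws its neighborhood size $m_i$ and its neighborhood as in Algorithm 1. For every joint action $A$, the planner computes

$$\hat f_t(A)=\|w\|_1\sum_i\operatorname{sgn}(w_{m_i})\,f_t(a_i\mid A_{\mathcal N_{i,t}}).$$

The identity in (11), applied to $f_t$, gives $\sum_i\Phi_{u_{a_i}}(1)=f_t(A)$. Therefore $\mathbb E\hat f_t(A)$ lies within a factor $1\pm\varepsilon$ of $f_t(A)$. Also, $|\hat f_t(A)|\le N33^d$.

The planner runs exponential weights on the at most $N^N$ joint actions, drawing $A_t$ independently of that step's neighborhoods. Its regret on the rewards $\hat f_t$ is $O(N33^d\sqrt{TN\ln N})\le T^{7/8}$ [22]. Hence

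$$\rho^\star\ge1-2\varepsilon-T^{-1/8}\ge1-O(e^{-c'x}).$$

For $x$ above a large constant, this is at least $1-e^{-c'x/2}$. For smaller $x$, item 2 gives $\rho^\star\ge cx\ge1-e^{-cx}$ after decreasing $c$. ∎

### Proof of Proposition 1

Give each agent a *shared* and a *private* action. At each step, draw a fresh uniformly random group of $n=\lfloor N/(4k)\rfloor\ge N/(8k)$ agents. The members' shared actions all cover one target of weight 1. Each member's private action covers its own target of weight $1/2$. All other actions cover nothing.

A member hears another member with probability at most $k(n-1)/(N-1)\le1/4$. Given membership, its shared action thus has expected reward at least $3/4$, and its private action has reward $1/2$.

Each private play therefore adds at least $n/(4N)$ to the agent's expected regret against the shared action. No-regret learners make $o(T)$ private plays in expectation, so the team earns at most $T+o(T)$. The all-private joint action earns $nT/2$. The ratio is at most $2/n+o(1)\le16k/N+o(1)$. ∎
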